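# Polynomial-Time Graph Matching at Every Constant Correlation Beyond the Erdős–Rényi Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph matching for two correlated random graphs whose edge probabilities form an *unknown* matrix $P$. We assume that the entries of $P$ are at most $n^{-\delta}$, and that its row sums are $\Omega(n^{\delta})$ and within a constant factor of one another. Otherwise $P$ is arbitrary: it need not have low rank, expand, or come from any latent space. For every constant correlation, however small, we give a polynomial-time algorithm that recovers the hidden permutation exactly, and a polynomial-time test for correlation. For unknown and unstructured $P$, the best previous guarantee required correlation $1-O(\log^{-2}n)$. Our algorithm guesses a constant number of seeds and uses signed path counts to give weakly correlated labels to the vertices of one neighborhood. It then turns these labels into a partial matching with a semidefinite program.

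## 1 Introduction

In the *graph matching* problem we are given two $n$-vertex graphs $G_0,G_1$ and must relabel one so that it agrees with the other on as many edges as possible. Barak, Chou, Lei, Schramm and Sheng [1] showed that correlated Erdős–Rényi graphs can be matched in quasi-polynomial time, over a range of densities, even when the correlation is an arbitrarily small constant. They suggested that subgraph features should also be useful for other distributions of graphs.

The Erdős–Rényi case now has a polynomial-time algorithm [2]. However, the known algorithms for low correlation are built around a known distribution. The rare subgraphs of [1] are tuned to the edge density, and later algorithms subtract from each edge its known mean. The networks that motivate the problem have communities and geometry, and their edge probabilities are not available.

We therefore work in the inhomogeneous model of Ding, Fei and Wang [3]. Let $P$ be a symmetric $n\times n$ matrix with zero diagonal and entries in $[0,1]$. Independently for each pair $e$ of vertices, draw $(A^0_e,A^1_e)\in\{0,1\}^2$ with
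$$\mathbb E A^0_e=\mathbb E A^1_e=P_e,\qquad \mathbb E A^0_eA^1_e\ge \gamma P_e .$$
Let $G_0$ have adjacency matrix $A^0$, and let $G_1$ be the graph of $A^1$ relabeled by a hidden permutation $\pi$. We write $\mathcal D_{\rm struct}(P;\gamma)$ for any such distribution. For example, one may keep each edge of a common base graph independently with probability $\gamma$ in each copy. We write $\mathcal D_{\rm null}(P)$ for the distribution in which $A^0$ and $A^1$ are independent.

Call $P$ **$(\delta,K)$-admissible** if its entries are at most $n^{-\delta}$ and its row sums lie in $[d/K,d]$ for some $d\ge n^\delta$. We consider two tasks, and in neither is the algorithm given $P$.

**Hypothesis testing.** Decide whether $(G_0,G_1)$ came from $\mathcal D_{\rm struct}(P;\gamma)$ or from $\mathcal D_{\rm null}(P)$.

**Recovery.** Given $(G_0,G_1)$ from $\mathcal D_{\rm struct}(P;\gamma)$, find $\pi$.

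### 1.1 Our contributions

We solve both tasks in polynomial time. The error probabilities below are uniform in $P$.

**Theorem 1.1** (Hypothesis testing). *For all $\delta,\gamma\in(0,1)$ and $K\ge1$ there is a randomized polynomial-time algorithm that, for every $(\delta,K)$-admissible $P$, distinguishes $\mathcal D_{\rm struct}(P;\gamma)$ from $\mathcal D_{\rm null}(P)$ with probability $1-o(1)$.*

**Theorem 1.2** (Recovery). *For all $\delta,\gamma\in(0,1)$ and $K\ge1$ there is a randomized polynomial-time algorithm that, for every $(\delta,K)$-admissible $P$, outputs $\pi$ with probability $1-o(1)$ on input $(G_0,G_1)\sim\mathcal D_{\rm struct}(P;\gamma)$.*

For instance, take *any* regular graph of degree at least $n^{2\delta}$ and form the base graph by keeping each edge with probability $n^{-\delta}$. The regular graph may be a Cayley graph, a geometric graph of any dimension, or a long chain of communities. Ding, Fei and Wang suggested that their model might admit efficient matching at constant, or even arbitrary constant, correlation [3, Section 1.1]. Theorem 1.2 confirms the stronger suggestion for all admissible $P$.

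| Paper | Edge probabilities | Correlation | Runtime |
|---|---|---|---|
| Barak et al. [1] | all equal, two ranges of density | any constant | $n^{O(\log n)}$ |
| Mao, Wu, Xu & Yu [4] | all equal | above Otter's threshold $\approx0.58$ | $n^{O(1)}$ |
| Ding & Li [2] | all equal, polynomial degree | any constant | $n^{O(1)}$ |
| Ding, Fei & Wang [3] | unknown, degrees $\Omega(\log^2 n)$ | $1-O(\log^{-2}n)$ | $O(n^3)$ |
| **This paper** | unknown, admissible | any constant | $n^{O(1)}$ |

Table 1: Algorithms for exact recovery without seeds.

**Remark 1.3.** The exponent of the running time depends on $\delta,\gamma,K$ and is very large. Some lower bound on the degree is expected to be necessary, since there is low-degree evidence of hardness at small correlation for Erdős–Rényi graphs of degree $n^{o(1)}$ [5]. The bounds on the entries and on the ratio of row sums are limitations of our proof. The algorithm of [3] needs neither, beyond entries bounded away from $1$.

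### 1.2 Related work

Information-theoretic conditions for matching inhomogeneous graphs are given in [6, 7]. Efficient algorithms at constant correlation are known for particular structured models. These include block models [8] and, at any constant correlation, dense high-dimensional geometric graphs [9]. The algorithms of [2, 9] guess a constant number of seeds and amplify them. We also guess seeds, but amplify them differently.

Several of our tools come from elsewhere.

- Guessing a few vertices to gain a constant factor in a spectral bound is due to Alon, Krivelevich and Sudakov [10].
- Our choice of seeds is a form of dependent random choice [11]. Long paths to seeds were used for matching in [12].
- Our semidefinite program has the constraints of the noncommutative Grothendieck relaxation [13], and a minimum-norm objective as in list-decodable regression [14, 15].
- The final step combines core alignment [16] with percolation matching [17].

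## 2 Approaches and Techniques

In the analysis we take $\pi$ to be the identity. A pair $(u,u')\in V(G_0)\times V(G_1)$ is *true* if $u=u'$ and *false* otherwise. Put $W^b=A^b-P$ and $c_e=\operatorname{Cov}(A^0_e,A^1_e)$, so that $\gamma P_e/2\le c_e\le P_e$ for large $n$.

**Warm-up: an eigenvalue bound.** Suppose we knew $W^0$ and $W^1$. The operator $W^0\otimes W^1$ acts on pairs and has norm $O(d)$. The indicator of the true pairs has Rayleigh quotient $\Omega(\gamma d/K)$. So the spectral method fails by only a constant factor. A constant amount of side information about each vertex should be enough to close this gap.

### 2.1 Hints

The following definition describes the side information we need. A *labeling* is a map $g:[n]\to\mathbb R^k$ with $\|g(x)\|^2\le k$ for all $x$. Define
$$C_v(g)=\sum_xP_{xv}\,g(x)g(x)^\top,\qquad \operatorname{An}(g)=\frac1{kd}\sum_v\big(\|C_v(g)\|-k\sqrt d\big)_+,$$
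$$\operatorname{Sig}(g^0,g^1;V)=\frac1{kd}\sum_{v\in V}\sum_xc_{xv}\langle g^0(x),g^1(x)\rangle .$$
The *anisotropy* An is small when the labels around a typical vertex point in many directions. The *signal* Sig is large when the two labels of a vertex are correlated.

**Definition 2.1.** Let $g^0,g^1$ be labelings with supports $L^0,L^1$ and coordinates in $n^{-10}\mathbb Z$. They form a *$(\theta,\tau)$-hint* if there are an integer $m\ge1$ and a set $V$ disjoint from $L^0\cup L^1$ such that
$$|L^0|,|L^1|\le m,\qquad |V|\le n^{5\epsilon}m,\qquad \operatorname{Sig}(g^0,g^1;V)\ge\theta m,\qquad \operatorname{An}(g^0)\le\tau^2m .$$
Here and throughout, $\epsilon=\delta/1000$.

Given a hint, we weight each pair by the inner product of its labels. For a suitable operator, this shrinks the norm on false pairs to $O(\sqrt\tau)$, while the true matching keeps value $\theta^{O(1)}$.

### 2.2 Constructing a hint

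The label of $x$ will list $k$ normalized signed path counts between $x$ and $k$ seeds. There are two obstacles.

First, if $P$ mixes slowly, a constant number of seeds cannot see the whole graph. We therefore choose a center $w$, label only the vertices reached by $\ell$-step walks from $w$, and draw the seeds from the same distribution. Each vertex–seed pair is then distributed as the two ends of a $2\ell$-step walk, *regardless of $k$*. An entropy argument finds a constant $\ell$ for which such pairs are joined by many nearly disjoint paths. Since $\ell$ does not depend on $k$, we can make $\tau$ small without changing $\theta$.

Second, we do not know $W^b$. We approximate it in Frobenius norm by truncating the singular values of $A^b$, and we design every step to tolerate that error. The steps then also tolerate a polynomially small fraction of arbitrary edge changes. By concentration of measure, a guarantee with this tolerance that holds with probability $n^{-O(1)}$ fails only with exponentially small probability. This lets us take union bounds over all hints and all sets of unmatched vertices, and so reuse the same edges in every round.

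### 2.3 Notation

We may assume $d$ is known. With high probability, the least power of two above twice the maximum degree of $G_0$ takes one of $O(1)$ values, each of which is valid with $5K$ in place of $K$. Put
$$\kappa=\frac{\gamma}{3K},\qquad D_1=dn^{-6\epsilon},\qquad D=dn^{-15\epsilon}.$$
We write $P(S,T)=\sum_{u\in S,v\in T}P_{uv}$, and $f\lesssim g$ for $f\le g\cdot(\log n)^{O(1)}$. *Overwhelming* probability means $1-n^{-\omega(1)}$. By the matrix Bernstein inequality [18], $\|W^b\|\le\sqrt d\log n$ with overwhelming probability.

The map $\operatorname{trunc}_r$ lowers all singular values exceeding $r$ to $r$. It is the projection onto a convex set in Frobenius norm, so it does not increase Frobenius distances.

Two pairs $(u,u')$ and $(v,v')$ are *adjacent* if $uv\in G_0$ and $u'v'\in G_1$. A set of pairs is *$\Lambda$-sparse* if each vertex of either graph lies in at most $\Lambda$ of them.

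## 3 Algorithm for Hypothesis Testing

Run the recovery algorithm of Section 4. Answer "correlated" if its output maps at least a $\gamma/2$ fraction of the edges of $G_0$ to edges of $G_1$.

*Proof of Theorem 1.1.* Under $\mathcal D_{\rm struct}$ the test succeeds by Theorem 1.2 and the Chernoff bound. Under $\mathcal D_{\rm null}$, the number of edges preserved by a fixed permutation is a sum of independent indicators with mean at most $dn^{1-\delta}$. It exceeds $dn^{1-\delta/2}$ with probability at most $2^{-dn^{1-\delta/2}}=o(1/n!)$. Since $G_0$ has $\Omega(nd)$ edges, with high probability no permutation passes. ∎

## 4 Algorithm for Recovery

**Algorithm 1** RECOVERY

1. Start with no accepted pairs.
2. While some unaccepted pair is adjacent to at least $D$ accepted pairs, accept it.
3. If the accepted pairs form a permutation, output it. Otherwise let $U$ be the set of unmatched vertices in each graph.
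4. Call FINDHINTS$(U)$ a sufficiently large polynomial number of times. For every returned $(g^0,g^1)$, accept all pairs in BOOSTING(SHORTLIST$(g^0,g^1)$).
5. If line 4 accepted a new pair, go to line 2. Otherwise output any permutation.

**Step 1: Find a hint.** Let $\ell_{\max}$ and $J$ be constants, and put $k=2^{5J}$. Let $\mathcal N$ be the set of powers of two in $[1,n^3]$. Write $[z]_\beta$ for the point of $[-\beta,\beta]$ nearest to $z$, and $\operatorname{proj}$ for the projection onto the ball of radius $\sqrt k$. Let $\lambda_N(r)=\min\{1,(\sqrt N|r|-1)_+\}$.

**Algorithm 2** FINDHINTS$(U)$

For each $2\le\ell\le\ell_{\max}$, perform lines 1 and 2 in each graph separately, and then line 3.

1. Assign each vertex of $U$ independently to a uniformly random class $U_i$, $i\in\mathbb Z_{4\ell}$. With degrees taken inside $U$, let
$$B=\operatorname{trunc}_{\log^2n}\Big(\big(A_{uv}(\deg u\cdot\deg v)^{-1/4}\big)_{u,v\in U}\Big).$$
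2. Let $B_{i,j}$ be $B$ with the entries outside $U_i\times U_j$ set to zero. Compute
$$F=B_{0,1}\cdots B_{2\ell-1,2\ell},\qquad R=B_{0,-1}\cdots B_{-\ell+1,-\ell},\qquad S=B_{2\ell,2\ell+1}\cdots B_{3\ell-1,3\ell},$$
and $\sigma(x,s)^2=\sum_wR(x,w)^2S(s,w)^2$.
3. Enumerate $\beta\in\{2,4,\dots,2^J\}$, $N\in\mathcal N$, $N_1,\dots,N_k\in\mathcal N\cup\{0\}$, and vertices $w,s_1,\dots,s_k$ of $U$ in each graph. In each graph set
$$\xi_a(x)=\lambda_{N_a}(S(s_a,w))\left[\frac{F(x,s_a)}{\sqrt{\sigma(x,s_a)^2+n^{-2\epsilon}/N}}\right]_\beta,\qquad g(x)=\lambda_N(R(x,w))\operatorname{proj}\xi(x).$$
Round the coordinates toward zero to multiples of $n^{-10}$, and add the pair of labelings to the output.

**Lemma 4.1.** *There are $\theta>0$ and $\ell_{\max}$, depending only on $\delta,\gamma,K$, such that the following holds with high probability for every fixed $\tau>0$ and every sufficiently large constant $J$. For every nonempty $U$ such that $G_0[U]$ and $G_1[U]$ have minimum degree at least $\kappa d$, the output of FINDHINTS$(U)$ contains a $(\theta,\tau)$-hint with probability at least $n^{-O(1)}$ over its own coins.*

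**Step 2: Shortlist.** We now use the hint to select a few candidates for each labeled vertex.

**Algorithm 3** SHORTLIST$(g^0,g^1)$

1. Let $\Delta^b_v$ be the number of neighbors of $v$ in $L^b$ in the graph $G_b$. Let $Y^b=\{v\notin L^b:\Delta^b_v\ge D_1\}$.
2. For an $L^b\times Y^b$ matrix $B$, let $\mathcal G^b(B)$ be the matrix with zero diagonal and off-diagonal entries $\sum_vB_{xv}B_{yv}(d\Delta_v^b)^{-1/2}$. Put $\widehat T^b=\mathcal G^b(\operatorname{trunc}_{\sqrt d\log n}A^b[L^b,Y^b])$.
3. Let $E^b_a=\operatorname{diag}(g^b_a)$. Regard a positive semidefinite matrix $\Sigma$ indexed by $L^0\times L^1$ as the second moment of a random matrix $X$, and put
$$\Psi_T(\Sigma)=\big(\mathbb E\,X^\top E^0_aTE^0_{a'}X\big)_{a,a'\in[k]},\qquad \Theta=\big(E^1_a\widehat T^1E^1_{a'}\big)_{a,a'\in[k]} .$$
The inner product of two such families is the Frobenius product averaged over $a,a'$.
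4. Minimize $\|\Psi_{\widehat T^0}(\Sigma)\|$ subject to
$$\mathbb E XX^\top\preceq I,\qquad \mathbb E X^\top X\preceq I,\qquad \langle\Psi_{\widehat T^0}(\Sigma),\Theta\rangle\ge\theta^2m/5 .$$
5. Return $Z=\{(u,u'):\mathbb E X(u,u')^2\ge n^{-\epsilon}\}$, or $\emptyset$ if the program is infeasible.

We run this procedure separately for each integer $m\le n/\theta$, which covers all hints since $\operatorname{Sig}\le n$. Line 4 is a semidefinite program. Solving it to inverse-polynomial accuracy only adds negligible terms below. The constraints make $Z$ $n^\epsilon$-sparse for every input.

**Lemma 4.2.** *There is an absolute constant $c>0$ such that the following holds with high probability for fixed $k$, $\theta\le 1$ and $0<\tau\le c\theta^{16}$. For every $(\theta,\tau)$-hint, run with its value of $m$, there are disjoint nonempty sets $X_0\subseteq L^0$ and $Y_0$ with two properties: $(x,x)\in Z$ for all $x\in X_0$, and the bipartite graph $(G_0\cap G_1)[X_0,Y_0]$ has minimum degree at least $D$.*

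**Step 3: Boosting.** The last step removes every false pair, including those produced by wrong guesses.

**Algorithm 4** BOOSTING$(Z)$

1. Let $Z^+$ consist of $Z$ and all pairs adjacent to at least $D$ pairs of $Z$.
2. Repeatedly delete pairs adjacent to fewer than $D$ remaining pairs. Return what is left.

**Lemma 4.3.** *With high probability, no false pair is adjacent to $D$ true pairs, and BOOSTING$(Z)$ returns only true pairs for every $n^\epsilon$-sparse $Z$.*

The three lemmas are proved in the appendices.

*Proof of Theorem 1.2.* By Lemma 4.3 every accepted pair is true, so $U$ is the same set in both graphs. With high probability $G_0\cap G_1$ has minimum degree at least $\gamma d/(2K)$. After line 2, each vertex of $U$ has fewer than $D$ neighbors outside $U$ in this graph. It therefore has at least $\kappa d$ neighbors inside $U$.

By Lemma 4.1, line 4 finds a hint except with probability $e^{-n}$. By Lemma 4.2, the true pairs on $X_0\cup Y_0$ then belong to $Z^+$ and are never deleted. Since $X_0\subseteq U$, a new vertex is matched. The algorithm thus outputs $\pi$ within $n$ rounds, each of which takes time $n^{O(k)}$. ∎

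## Appendix A: Typical Properties and Boosting

**Lemma A.1.** *The following hold with high probability.*

1. *All degrees in $G_0$ and $G_1$ are at most $2d$.*
2. *For all $u\ne u'$ and $b,b'\in\{0,1\}$, the neighborhoods of $u$ in $G_b$ and of $u'$ in $G_{b'}$ share at most $dn^{-\delta/2}$ vertices.*
3. *For all $S,T$, and in each of $G_0$, $G_1$ and $G_0\cap G_1$, the number of adjacent pairs in $S\times T$ is within $\sqrt d(|S|+|T|)\log n$ of its mean.*
4. *Every injection $f$ without fixed points, defined on $j$ vertices, maps at most $jdn^{-\delta/2}$ edges of $G_0$ to edges of $G_1$.*

*Proof.* Items 1 and 2 are Chernoff bounds; the mean in item 2 is at most $dn^{-\delta}$. In item 3 the variance is $O(d|S|)$. Bernstein's inequality gives failure probability $\exp(-\Omega((|S|+|T|)\log^2n))$, which allows a union bound.

In item 4, at most $j$ pairs $e$ satisfy $f(e)=e$. The others can be split into three classes so that the sets $\{e,f(e)\}$ within a class are disjoint. Each class contributes a sum of independent indicators with mean at most $jdn^{-\delta}$. This sum exceeds $jdn^{-\delta/2}/4$ with probability at most $2^{-jdn^{-\delta/2}/4}$. There are at most $n^{2j}$ choices of $f$. ∎

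The next statement is a form of the blowing-up lemma [19].

**Lemma A.2.** *Let $E$ be a set of vertex pairs with $\sum_{e\in E}P_e\le\mu$. Let $\mathcal A$ be a set of outcomes of $(A^0_e,A^1_e)_{e\in E}$ with probability at least $e^{-t}$, where $t\ge1$. With probability at least $1-e^{-t}$, the sample differs from some member of $\mathcal A$ on $O(\sqrt{\mu t}+t)$ pairs.*

*Proof.* Consider the Hamming distance to $\mathcal A$. Its Doob martingale has increments at most $1$. The increment at $e$ has conditional variance at most $2P_e$, because that coordinate equals $(0,0)$ with probability at least $1-2P_e$. By Freedman's inequality [20], the distance is within $O(\sqrt{\mu t}+t)$ of its mean with probability greater than $1-e^{-t}$. It is zero with probability at least $e^{-t}$, so its mean is also $O(\sqrt{\mu t}+t)$. ∎

*Proof of Lemma 4.3.* The first claim follows from Lemma A.1(2).

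We next show that $Z^+$ is $\Lambda$-sparse for $\Lambda=n^{18\epsilon}$. Fix a vertex $v$ of $G_0$; the other side is symmetric. The $Z$-partners of its neighbors form a set $S$ of size at most $2dn^\epsilon$. If $(v,v')$ is added in line 1, then $v'$ has at least $Dn^{-\epsilon}$ neighbors in $S$. If there were $j=\lceil4n^{17\epsilon}\rceil$ such $v'$, Lemma A.1(2) would give
$$|S|\ge jDn^{-\epsilon}-j^2dn^{-\delta/2}>2dn^\epsilon,$$
which is impossible.

Suppose the output contains a nonempty set $\mathcal F$ of false pairs, and take $\mathcal F$ to be all of them. By Lemma A.1(2), each is adjacent to at least $D/2$ others, so $\mathcal F$ spans at least $|\mathcal F|D/4$ adjacencies. Select each pair of $\mathcal F$ with probability $1/(8\Lambda)$. Then discard all selected pairs that share a coordinate with another selected pair.

Each adjacency survives with probability at least $1/(128\Lambda^2)$. So some injection without fixed points, on at most $|\mathcal F|$ vertices, preserves at least $|\mathcal F|dn^{-51\epsilon}/512$ edges. This contradicts Lemma A.1(4). ∎

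## Appendix B: From a Hint to a Shortlist

In this appendix $c$ and $C$ denote absolute constants.

### B.1 A spectral bound

Fix disjoint sets $L,Y$ and numbers $\Delta_v\in[D_1,2d]$ with $P(L,v)\le2\Delta_v$ for all $v\in Y$. Let $W$ be the centered adjacency matrix of one graph. Let $T$ be the $L\times L$ matrix with zero diagonal and
$$T(x,y)=\sum_{v\in Y}\frac{W_{xv}W_{yv}}{\sqrt{d\Delta_v}}\qquad(x\ne y).$$
Put $j=\lceil\log^2n\rceil$.

**Lemma B.1.** *Fix $\tau\in(0,2]$. Suppose $f_1,\dots,f_{2j}:L\to[0,1]$ satisfy $\sum_xP_{xv}f_i(x)\le\tau\Delta_v$ for all $i$ and all $v\in Y$. Then, with cyclic indices,*
$$\sum_{x_1,\dots,x_{2j}}\Big|\mathbb E\prod_iT(x_i,x_{i+1})\Big|\prod_if_i(x_i)\le2n(64\tau)^j .$$

*Proof.* Expand the product into closed walks of length $4j$ that alternate between $L$ and $Y$. Only walks that use each of their edges at least twice contribute. Each distinct edge $e$ contributes at most $P_e$ in absolute value.

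Fix the shape of such a walk, that is, the walk up to renaming its vertices. Suppose it has $p$ vertices in $L$ and $q$ in $Y$, and put $h=2j+1-p-q\ge0$. Take the spanning tree of first visits, rooted at $x_1$. Suppose a vertex $v$ on the $Y$ side has $t_v$ children and is visited $n_v$ times. It meets at most $n_v$ distinct edges, and at least two because $T$ has zero diagonal. Hence $n_v\ge\max(2,t_v+1)$, and $q\le j$.

Sum over the embeddings of the shape, starting from the leaves. Each child of $v$ contributes at most $\tau\Delta_v$, and the choice of $v$ contributes at most $d$. Including the normalization, the factor for $v$ is
$$d(\tau\Delta_v)^{t_v}(d\Delta_v)^{-n_v/2}=\tau^{t_v}(\Delta_v/d)^{n_v/2-1}\Delta_v^{-(n_v-1-t_v)}\le\tau^{t_v}2^{n_v/2}D_1^{-(n_v-1-t_v)}.$$
We have $\sum n_v=2j$ and $\sum t_v=p-1\in[j-h,2j]$. So the shape contributes at most
$$n\,2^j\tau^{p-1}D_1^{-h}\le n(4\tau)^j(\min(\tau,1)D_1)^{-h}.$$
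By the Füredi–Komlós count [21, Lemma 2.1.23], the number of shapes of closed walks of length $4j$ on $2j+1-h$ vertices that use each edge at least twice is at most $2^{4j}(4j)^{6h}$. Summing over $h$ proves the lemma. ∎

Taking $f_i=1$ and $\tau=2$, and applying Markov's inequality, gives $\|T\|\le C$ with overwhelming probability.

**Lemma B.2.** *Fix $\tau\in(0,1]$ and a labeling $g$ with $\|C_v(g)\|\le\tau k\Delta_v$ for all $v\in Y$. Put $\zeta(x,x')=\langle g(x),g(x')\rangle/k$, and define a symmetric operator on $L\times L$ by*
$$Q\big((x,x'),(y,y')\big)=\zeta(x,x')\,T(x,y)\,T(x',y')\,\zeta(y,y').$$
*With overwhelming probability, every $H\in\mathbb R^{L\times L}$ satisfies*
$$\langle H,QH\rangle\le C\sqrt\tau\|H\|_F^2+C\|\operatorname{diag}H\|_2\|H\|_F .$$

*Proof.* Since $\|Q\|\le\|T\|^2\le C$, it suffices to show that the restriction $Q'$ of $Q$ to pairs of distinct vertices has norm at most $C\sqrt\tau$. The hypothesis gives
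$$\sum_{x\in L}P_{xv}\zeta(x,x')^2\le\tau\Delta_v\quad\text{for all }x'\in L,\ v\in Y.\tag{1}$$

Let $Q_1$ consist of the entries of $Q'$ with $x\ne y'$ and $y\ne x'$. Color $L$ red and blue at random, and let $Q_{\rm rb}$ be the restriction of $Q$ to red–blue pairs. Then $Q_1=16\,\mathbb E_{\rm coloring}Q_{\rm rb}$.

For a fixed coloring, the red and blue principal submatrices of $T$ are independent. In the expansion of $\mathbb E\operatorname{tr}Q_{\rm rb}^{2j}$, fix the blue walk $(x_i')$ and sum over the red walk using Lemma B.1 with $f_i=\zeta(\cdot,x_i')^2$. Then sum over the blue walk using $f_i=1$. This gives
$$\mathbb E\operatorname{tr}Q_{\rm rb}^{2j}\le4n^2(C\tau)^j .$$
By Jensen's and Markov's inequalities, $\|Q_1\|\le C\sqrt\tau$ with overwhelming probability.

For the remaining entries, let $r_x=\sum_yT(x,y)^2\zeta(x,y)^2$. Apply Lemma B.1 with $f_i$ alternating between the indicator of $x$ and $\zeta(\cdot,x)^2$. It gives $\mathbb E r_x^j\le2n(64\tau)^j$, so $\max_xr_x\le C\tau$ with overwhelming probability.

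Write $Q'-Q_1=Q_2+Q_2^\top-Q_3$. Here $Q_2$ consists of the entries with $x=y'$, and $Q_3$ of those with both $x=y'$ and $y=x'$. The matrix $Q_2$ has one rank-one block of norm $r_x$ for each $x$, and these blocks occupy disjoint rows and columns. The matrix $Q_3$ has at most one nonzero entry per row and column, of size at most $\max_xr_x$. Thus $\|Q'-Q_1\|\le C\tau$. ∎

### B.2 Proof of Lemma 4.2

Assume the conclusions of Lemma A.1 and consider a hint. Then $\sum_v\Delta^b_v\le2md$ and $|Y^b|\le2mn^{6\epsilon}$. Put $\zeta_x=\langle g^0(x),g^1(x)\rangle/k$.

**Removing exceptional vertices.** Define
$$Y^b_*=\{v\in Y^b:P(L^b,v)\le2\Delta_v^b\},\qquad L^0_*=\{x\in L^0:P(x,Y^0)\ge dn^{-8\epsilon}\},\qquad L^1_*=L^1 .$$
On $L^b\times(Y^b\setminus Y^b_*)$ the number of edges is at most half its mean. By Lemma A.1(3), both quantities are $\lesssim\sqrt d\,mn^{6\epsilon}$. The same item applies to the removed rows. Hence the part of $L^b\times Y^b$ outside $L_*^b\times Y^b_*$ has $O(mdn^{-8\epsilon})$ edges and $O(mdn^{-8\epsilon})$ total $P$-mass.

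Lemma A.1(3) also gives $P(L^b,V\setminus Y^b)\le D_1|V|+o(md)=o(md)$. Therefore, with $V_*=V\cap Y^0_*\cap Y^1_*$,
$$\sum_{v\in V_*}\sum_{x\in L^0_*\cap L^1}c_{xv}\zeta_x\ge(\theta-o(1))md.\tag{2}$$
Call $v\in Y^0_*$ *bad* if $\|C_v(g^0)\|>\tau k\Delta^0_v$. Since $\tau D_1\ge2\sqrt d$ and $\operatorname{An}(g^0)\le\tau^2m$,
$$\sum_{v\text{ bad}}\Delta_v^0\le2\tau md.\tag{3}$$

**A fresh sample.** Now fix any data $(m,g^b,Y^b,(\Delta^b_v)_{v\in Y^b})$ with $D_1\le\Delta^b_v\le 2d$ that satisfy the size bounds above, (2) for some $V_*$, and (3). Let $\widetilde W^0,\widetilde W^1$ come from a fresh sample of the model. Put $T^b=\mathcal G^b(\widetilde W^b[L^b_*,Y^b_*])$, padded with zeros. Write $T^0=T+T_{\rm bad}$, separating the contribution of the bad vertices. Let
$$\mathcal V=\sum_{x,y}\zeta_x\zeta_yT^0(x,y)T^1(x,y).$$
With $x$ ranging over $L^0_*\cap L^1$,
$$\mathbb E\mathcal V=\sum_{v\in Y^0_*\cap Y^1_*}\frac{(\sum_xc_{xv}\zeta_x)^2-\sum_xc_{xv}^2\zeta_x^2}{d\sqrt{\Delta^0_v\Delta_v^1}}\ge\Big(\frac{\theta^2}2-o(1)\Big)m .$$
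Here we used (2), Cauchy–Schwarz, and $\sum_v\sqrt{\Delta^0_v\Delta^1_v}\le2md$. The subtracted terms total at most $m/D_1$. By (3),
$$\mathbb E\|T_{\rm bad}\|_F^2\le\sum_{v\text{ bad}}\frac{P(L^0,v)^2}{d\Delta_v^0}\le8\tau m .$$

Thus $\mathcal V-\tau^{-1/2}\|T_{\rm bad}\|_F^2$ has mean at least $\theta^2m/3$. It is always at most $n^{O(1)}$, so it is at least $\theta^2m/4$ with probability at least $n^{-O(1)}$. Intersect this event with the following events of overwhelming probability: $\|\widetilde W^b\|\le\sqrt d\log n$ on the relevant blocks, $\|T^b\|\le C$, and the conclusion of Lemma B.2 for $T$ and $g^0$. Call the result $\mathcal A$. On $\mathcal A$ we have $\mathcal V\le Cm$, and hence
$$\mathcal V\ge\theta^2m/4,\qquad \|T_{\rm bad}\|_F^2\le C\sqrt\tau\,m .$$

**Transfer to the actual sample.** For each $m$ there are at most $\exp(mn^{7\epsilon})$ choices of data. Apply Lemma A.2 with $\mu=2md$ and $t=mn^{8\epsilon}$, and take a union bound. With high probability, for all data at once, the actual sample is within $O(m\sqrt d\,n^{4\epsilon})\le mdn^{-8\epsilon}$ changes of a member of $\mathcal A$. From now on $\widetilde W^b$ and $T^b$ refer to that member.

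The changed pairs, the exceptional vertices, and the bound $\|P[L^b,Y^b]\|_F^2\le mdn^{-\delta}$ together give
$$\big\|A^b[L^b,Y^b]-\widetilde W^b[L_*^b,Y_*^b]\big\|_F\le C\sqrt{md}\,n^{-4\epsilon}.$$
The same bound holds after truncating $A^b[L^b,Y^b]$. On matrices of norm at most $\sqrt d\log n$, the map $\mathcal G^b$ has Lipschitz constant at most $2D_1^{-1/2}\log n$. Hence $\|\widehat T^b-T^b\|_F=o(\sqrt m)$.

**The program.** For any $\Sigma$ satisfying the first two constraints, and any matrices $H,H'$,
$$\mathbb E\langle HX,XH'\rangle\le\|H\|_F\|H'\|_F .$$
It follows that $\|\Psi_H(\Sigma)\|\le\|H\|_F$. Also $\|\Theta\|^2\le Cm$.

Let $\Pi(x,x')=\mathbf 1[x=x']$ on $L^0\times L^1$, and let $\Sigma_\Pi$ correspond to $X=\Pi$. Then $\langle\Psi_{\widehat T^0}(\Sigma_\Pi),\Theta\rangle=\mathcal V-o(m)$, so $\Sigma_\Pi$ is feasible. The minimizer $\Sigma$ gives the point of least norm in a convex set, so
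$$\langle\Psi_{\widehat T^0}(\Sigma),\Psi_{\widehat T^0}(\Sigma_\Pi)\rangle\ge\|\Psi_{\widehat T^0}(\Sigma)\|^2\ge\frac{(\theta^2m/5)^2}{\|\Theta\|^2}\ge c\theta^4m .$$
Replacing $\widehat T^0$ by $T$ changes the left side by at most $C\tau^{1/4}m$.

Let $H$ be the restriction of $X\Pi^\top$ to $L^0_*\times L^0_*$. Expanding the definitions gives $\langle\Psi_T(\Sigma),\Psi_T(\Sigma_\Pi)\rangle=\mathbb E\langle H,QH\rangle$. Also $\mathbb E\|H\|_F^2\le m$. Lemma B.2 now yields
$$c\theta^4m\le C\tau^{1/4}m+C\Big(m\sum_{x\in L^0_*\cap L^1}\mathbb E X(x,x)^2\Big)^{1/2}.$$
If $\tau/\theta^{16}$ is small enough, the sum is $\Omega(\theta^8m)$. Each of its terms is at most $1$. So $\Omega(\theta^8m)$ vertices $x\in L^0_*$ have $(x,x)\in Z$.

By the definition of $L^0_*$ and Lemma A.1(3), these vertices send $\Omega(\gamma\theta^8mdn^{-8\epsilon})$ edges of $G_0\cap G_1$ to $Y^0$. The resulting bipartite graph has at most $3mn^{6\epsilon}$ vertices. It therefore contains a nonempty subgraph of minimum degree at least $D$. ∎

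## Appendix C: Finding a Hint

In this appendix $c$ and $C$ may depend on $\delta,\gamma,K$, but **not on $J$**.

For a set $U$, put $d_u=\max\{P(u,U),\kappa d\}$. If $U$ is as in Lemma 4.1, then Lemma A.1(3) gives
$$\sum_{u\in U}|\deg_{G_b[U]}u-d_u|\lesssim\sqrt d\,|U|,\qquad \sum_{u\in U}\big(d_u-P(u,U)\big)\lesssim\sqrt d\,|U|.\tag{4}$$
Until Section C.4, we fix a deterministic set $U$ that satisfies the second inequality.

Define a Markov chain on $U$ by $M(u,v)=P_{uv}/d_u$ for $v\ne u$, with the remaining mass on a loop. It is reversible, and its stationary law $\mu(u)\propto d_u$ is within a factor $1/\kappa$ of uniform. In particular, all powers of $M$ have column sums at most $1/\kappa$. A stationary step is a loop with probability $o(1)$.

### C.1 Choosing the length

For a walk $(v_i)$ and an interval $I=[i,i']$, write $M(I)=M^{i'-i}(v_i,v_{i'})$.

**Lemma C.1.** *There is an integer $\ell$ with $20/\delta\le\ell\le\ell_{\max}(\delta)$ such that a stationary walk $v_{-1},\dots,v_{2\ell}$ has the following properties with probability at least $1-10^{-6}$. Its vertices are distinct. Moreover, the numbers $M(I)$, over all intervals of length at least $\delta\ell/4$, are at least $n^{-2}$ and within a factor $n^{\epsilon}$ of one another.*

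*Proof.* The normalized entropy $h(t)=-\mathbb E\log_nM^t(v_0,v_t)$ is nondecreasing and lies in $[0,1]$. Let $r=\lceil20/\delta\rceil$ and let $\eta>0$ be small. For some $i\le1/\eta$, the number $\ell_0=(3r)^i$ satisfies $h(3r\ell_0)-h(\ell_0)\le\eta$. Put $\ell=r\ell_0$ and $I_*=[-1,2\ell]$.

For $I\subseteq I'$ we have $\mathbb E[M(I')/M(I)]\le C$. To see this, write the expectation as a sum over the endpoints of the two intervals. The factor $M(I)$ cancels, and the remaining sums are bounded by row and column sums. Hence $\mathbb E(\log_n[M(I')/M(I)])_+=o(1)$. Also, with probability $1-o(1)$, all nested intervals satisfy $M(I')\le n^{\epsilon/4}M(I)$.

Divide $[0,2\ell]$ into $2r$ blocks of length $\ell_0$. For each block $I_0$,
$$\mathbb E\big(\log_n[M(I_0)/M(I_*)]\big)_+\le\eta+o(1).$$
So all blocks satisfy $M(I_0)\le n^{\epsilon/2}M(I_*)$, except with probability $4r\eta/\epsilon+o(1)$. Every interval $I$ of length at least $\delta\ell/4$ contains a block, and then
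$$n^{-\epsilon/4}M(I_*)\le M(I)\le n^{3\epsilon/4}M(I_*).$$
Finally, $M(I)<n^{-2}$ has probability at most $1/n$, and a repeated vertex has probability $o(1)$. Choose $\eta$ small enough. ∎

### C.2 Signed path counts are not small

In Sections C.2 and C.3 we analyze the *ideal* version of Algorithm 2. It does no rounding, and it replaces $B$ by
$$\overline W_{uv}=W_{uv}(d_ud_v)^{-1/4}.$$
Let $\phi_e=\mathbb E\overline W_e^2\le1/(\kappa d)$, so that $\mathbb E\overline W_e^4\le\phi_e/(\kappa d)$. For a loopless walk $p$ of bounded length, $\phi(p)=\prod_{e\in p}\phi_e$ is within constant factors of its probability under $M$ given its first vertex.

Let $t\in\{\ell,2\ell\}$. Call a walk of length $t$ from $x$ to $y$ *good* if it is a path, $M^t(x,y)\ge n^{-2}$, and $M(I)\le n^\epsilon M^t(x,y)$ for each of its intervals of length at least $\delta t/4$. Call $(x,y)$ *$t$-good* if $M^t(x,y)>0$ and good walks carry at least a $1-10^{-4}$ fraction of it.

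**Lemma C.2.** *Let $v,x,w,s$ be distinct. Suppose $(x,w)$ and $(w,s)$ are $\ell$-good and $(x,s)$ is $2\ell$-good. With probability at least $c$ over the graph and its partition, $v\notin U_0$ and*
$$R(x,w)^2\ge cM^\ell(w,x),\quad S(s,w)^2\ge cM^\ell(w,s),\quad F(x,s)^2\ge cM^{2\ell}(x,s),\quad \sigma(x,s)^2\le CM^{2\ell}(x,s).$$

*Proof.* Consider one of the three pairs, with length $t$. Write $M_*$ for the corresponding entry of $M^t$.

*Intersecting paths.* For a good path $p$, let $\Xi(p)$ be the total weight of the paths $p'$ of length $t$ with the same endpoints that agree with $p$ at some internal position. In this weight, an edge shared with $p$ at the same position counts as $1/(\kappa d)$, and any other edge $e$ counts as $\phi_e$.

Cut $p'$ at all positions of agreement. This produces at least two pieces, and there are boundedly many patterns of cuts. For a fixed pattern, the total weight available to each piece is at most $C/d$. If there are at least $4/\delta$ pieces, the product is at most $Cn^{-4}$. Otherwise some piece has length at least $\delta t/4$, and its total weight is at most $Cn^\epsilon M_*$. Therefore
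$$\Xi(p)\le Cn^\epsilon M_*/d=o(M_*).\tag{5}$$

*The partition.* Call a path *layered* if its internal vertices lie in the classes required by the relevant matrix product. Let $V_{\rm g}$ and $V_{\rm b}$ be the sums of $\phi(p)$ over layered paths that are good and not good, respectively. Put $q=(4\ell)^{-(t-1)}$.

The events that two paths are layered can be positively correlated only if the paths agree at an internal position. By (5) and Chebyshev's inequality,
$$V_{\rm g}=(1+o(1))\,q\sum_{p\text{ good}}\phi(p)\ge cM_*$$
with probability $1-o(1)$.

Now condition on $x\in U_0$, $s\in U_{2\ell}$ and $v,w\in U_{-\ell}$. This event has constant probability, so the last statement remains true. None of these classes is internal to any of the three products, so the conditioning does not increase $\mathbb EV_{\rm b}$. For paths with given endpoints, $\phi(p)$ is proportional to the walk probability up to a factor $1+o(1)$. Hence $V_{\rm b}\le V_{\rm g}/900$ with probability at least $0.9-o(1)$. With probability at least $1/2$, these conclusions hold for all three pairs. Fix such a partition.

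*The fourth moment.* Let $Z_{\rm g}$ be the sum of $\prod_{e\in p}\overline W_e$ over good layered paths, so that $\mathbb EZ_{\rm g}^2=V_{\rm g}$. Four paths contribute to $\mathbb EZ_{\rm g}^4$ only if, between each two consecutive classes, they use one edge four times or two edges twice each. Their edges then form two copies of the first path $p$ and two copies of some path $p'$.

If $p$ and $p'$ are internally disjoint, they arise from at most three quadruples. In any case they arise from at most $3^t$. By (5),
$$\mathbb EZ_{\rm g}^4\le3V_{\rm g}^2+3^t\sum_{p\text{ good}}\phi(p)\Xi(p)\le4V_{\rm g}^2 .$$
The Paley–Zygmund inequality gives $|Z_{\rm g}|\ge\sqrt{V_{\rm g}}/2$ with probability at least $1/8$. The other layered paths contribute more than $\sqrt{V_{\rm g}}/4$ in absolute value with probability at most $16/900$. So the whole entry is at least $\sqrt{V_{\rm g}}/4$ in absolute value with probability at least $1/10$.

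The three entries use disjoint edges and are therefore independent given the partition. Finally, $\mathbb E\sigma(x,s)^2\le CM^{2\ell}(x,s)$. Markov's inequality with a large enough constant gives the last condition. ∎

### C.3 The ideal labelings

Let $\nu_w=M^\ell(w,\cdot)$. Let $N(p)$ be the least power of two that is at least $C_1/p$. We choose $C_1$ so that the first two bounds of Lemma C.2 force
$$\lambda_{N(\nu_w(x))}(R(x,w))=\lambda_{N(\nu_w(s))}(S(s,w))=1 .$$

We make the guesses of line 3 at random, using the same guesses in both graphs. Draw $w\sim\mu$, draw $s_1,\dots,s_k$ independently from $\nu_w$, and draw $\beta$ uniformly. Given $N$, set $N_a=N(\nu_w(s_a))$ if this number lies in $\mathcal N$ and $\nu_w(s_a)\le n^{2\epsilon}/N$. Otherwise set $N_a=0$.

We can then write $\xi_a(x)=\alpha(s_a)[z(x,s_a)]_\beta$, where $\alpha$ is the factor $\lambda_{N_a}$ and $z$ is the normalized entry of $F$. The labeling $g$ is supported in $L(w,N)=\{x:R(x,w)^2>1/N\}$. For a nonnegative quantity $f$, define
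$$\mathfrak m[f]=\mathbb E\sum_{N\in\mathcal N}\frac1N\sum_{x\in L(w,N)}f,$$
where the expectation is over the graph, the partition and the guesses.

We have
$$\sum_NN^{-1}\mathbf 1[x\in L(w,N)]\le2R(x,w)^2,\qquad \nu_w(s)\alpha(s)\le2C_1S(s,w)^2 .$$
Distinct paths give orthogonal monomials, so $\mathbb E\|R\|_F^2$ and $\mathbb E\|F\|_F^2$ are at most $C|U|$. The definition of $\sigma$ now gives
$$\mathfrak m[1]\le C,\qquad \mathfrak m\big[\alpha(s_1)z(x,s_1)^2\big]\le\frac C{|U|}\,\mathbb E\|F\|_F^2\le C.\tag{6}$$

**Lemma C.3** (Near-orthogonality). *Let $u(x,\cdot):U\to[-\beta,\beta]$ be a random function. It may depend on $w,N,\beta$, the partition, additional independent randomness, and all edges except those between $x$ and $U_1$. Then*
$$\mathfrak m\Big[\Big|\frac1k\sum_a\xi_a(x)u(x,s_a)\Big|\Big]\le\frac CJ+o(1).$$

*Proof.* First replace the average over seeds by its expectation over $s\sim\nu_w$. This costs at most $C\max\beta^2/\sqrt k\le C2^{-J/2}$.

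Next remove the clipping. For every real $z$,
$$\mathbb E_\beta\,\beta(|z|-\beta)_+\le2z^2/J.\tag{7}$$
By (6), this step costs at most $C/J$.

What remains has the form $\sum_{v\in U_1}\overline W_{xv}(Hy)(v)$, where
$$H=\overline W_{1,2}\cdots\overline W_{2\ell-1,2\ell},\qquad y(s)=\frac{\nu_w(s)\alpha(s)u(x,s)}{\sqrt{\sigma(x,s)^2+n^{-2\epsilon}/N}} .$$
None of $H$, $y$ and $L(w,N)$ depends on the edges between $x$ and $U_1$. Since $\nu_w(s)\le n^{2\epsilon}/N$ whenever $\alpha(s)\ne0$, we have $\|y\|^2\le\beta^2n^{4\epsilon}$. With overwhelming probability $\|H\|\lesssim1$, and $\|H\|\le n^{O(1)}$ always. So the remaining term has conditional mean zero and, outside a negligible event, conditional variance $\lesssim n^{4\epsilon}/d$. It contributes $o(1)$. ∎

**Lemma C.4** (Anisotropy). $\ \mathbb E\sum_NN^{-1}\operatorname{An}(g)\le C/\sqrt J+o(1)$.

*Proof.* Write $L=L(w,N)$ and $\zeta(x,x')=\langle g(x),g(x')\rangle/k$. Bounding the operator norm by the Frobenius norm gives
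$$\|C_v(g)\|/k\le\sqrt d+\Big(\sum_{x\ne x'}P_{xv}P_{x'v}|\zeta(x,x')|\Big)^{1/2}.$$
For $x,x'\in L$, put $\omega(x,x')=\sum_vP_{xv}P_{x'v}/(dP(L,v))$, omitting terms with $P(L,v)=0$. This kernel depends only on $L$ and has row sums at most $1$. By Cauchy–Schwarz,
$$\operatorname{An}(g)\le|L|^{1/2}\Big(\sum_{x\ne x'}\omega(x,x')|\zeta(x,x')|\Big)^{1/2}.$$
Each $g(x)$ is $\xi(x)$ times a scalar in $[0,1]$, so $|\zeta(x,x')|\le|\langle\xi(x),\xi(x')\rangle|/k$. Apply Lemma C.3 with $u(x,s)=\alpha(s)[z(x',s)]_\beta$, where $x'\ne x$ is drawn from $\omega(x,\cdot)$, and $u=0$ with the leftover probability. Another application of Cauchy–Schwarz, together with (6), finishes the proof. ∎

Let $V(w,N)=\{v:M^{\ell+1}(w,v)\ge n^{-3\epsilon}/N\}$, which has at most $n^{3\epsilon}N$ elements. Let $V$ be $V(w,N)$ with the class $U_0$ of each of the two partitions removed. Then $V$ is disjoint from both supports.

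**Lemma C.5** (Signal). *There is $c_0>0$, independent of $J$, such that $\mathbb E\sum_NN^{-1}\operatorname{Sig}(g^0,g^1;V)\ge c_0$ when $J$ and then $n$ are large enough.*

*Proof.* Fix $v,x,N$ and the guesses, and put $\Gamma_a=\mathbf 1[v\notin U_0]\,g_a(x)$. Let $f$ be the average of $\Gamma_a$ over the partition. It is a function of a single graph. The two partitions are independent, so expanding $f$ in the orthonormal Fourier basis of the edges gives
$$\mathbb E\,\Gamma_a^0\Gamma^1_a=\mathbb E f(A^0)f(A^1)=\sum_{E}\hat f(E)^2\prod_{e\in E}\rho_e,\qquad \rho_e=\frac{c_e}{P_e(1-P_e)}\ge\frac\gamma2 .$$

Let $F^{\rm all}(x,s)$ be the sum of $\prod_{e\in p}\overline W_e$ over *all* paths $p$ of length $2\ell$ from $x$ to $s$ in $U$. Let $\varsigma(x,s)$ be its standard deviation, so that $\varsigma(x,s)^2\le CM^{2\ell}(x,s)$. Put $\chi_a=F^{\rm all}(x,s_a)/\varsigma(x,s_a)$, with $0/0=0$. This polynomial is homogeneous of degree $2\ell$, has norm at most $1$, and does not depend on the partition. Hence
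$$\mathbb E\,\Gamma^0_a\Gamma_a^1\ge(\gamma/2)^{2\ell}(\mathbb E\,\Gamma_a\chi_a)^2\ge0 .$$

All terms of the expected signal are thus nonnegative, and we may keep only those with $N=N(\nu_w(x))$. For these terms $1/N\ge c\,\nu_w(x)$. Also $c_{xv}/d\ge cM(x,v)$ when $v\ne x$.

Let $\mathbb E_*$ denote expectation when we additionally draw $x\sim\nu_w$ and $v\sim M(x,\cdot)$, and set $N=N(\nu_w(x))$. Let $\mathcal E$ be the event that $v\ne x$, $N\in\mathcal N$ and $v\in V(w,N)$. By Cauchy–Schwarz, the expected signal is at least
$$c\Big(\mathbb E_*\Big[\mathbf 1_{\mathcal E}\,\frac1k\sum_a\Gamma_a\chi_a\Big]\Big)^2.\tag{8}$$

Given the partition, $\Gamma_a$ depends only on edges between consecutive classes. It vanishes unless $x\in U_0$ and $s_a\in U_{2\ell}$. A path of length $2\ell$ between these two classes that uses only such edges must follow one of the two halves of the cycle $\mathbb Z_{4\ell}$. All other paths are uncorrelated with $\Gamma_a$. So in (8) we may replace $\chi_a$ by $\chi_a^++\chi_a^-$, where
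$$\chi^+_a=\frac{F(x,s_a)}{\varsigma(x,s_a)},\qquad \chi^-_a=\frac{(RS^\top)(x,s_a)}{\varsigma(x,s_a)} .$$

*The term $\chi^-$ is small.* It does not involve the edges between $x$ and $U_1$, and $\mathbb E(\chi_a^-)^2\le1$. Moreover, $\mathbb E_*[\mathbf 1_{\mathcal E}\mathbf 1_{x\in L(w,N)}f]\le C\,\mathfrak m[f]$ for every $f\ge0$ that does not depend on $v$. Apply Lemma C.3 to $[\chi^-_a]_\beta$. For the remainder use $|\Gamma_a|\le\beta$ and (7). The total contribution is at most $C/J+o(1)$ in absolute value.

*The term $\chi^+$ is large.* We always have $\Gamma_a\chi^+_a\ge0$, and by symmetry it suffices to consider $a=1$. By reversibility, $(v,x,w,s_1)$ has the law of $(v_{-1},v_0,v_\ell,v_{2\ell})$ in Lemma C.1.

By that lemma and Markov's inequality, with probability at least $0.9$ both the conclusions of Lemma C.1 and the hypotheses of Lemma C.2 hold. In that case $\mathcal E$ holds, $N_1\ne0$, and $n^{-2\epsilon}/N\le M^{2\ell}(x,s_1)$. Lemma C.2 then shows that, with probability at least $c$,
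$$v\notin U_0,\qquad \lambda_N(R(x,w))=\alpha(s_1)=1,\qquad |\xi_1(x)|\ge c,\qquad |\chi_1^+|\ge c .$$
By (6), $\mathbb E_*[\mathbf 1_{\mathcal E}\mathbf 1_{x\in L(w,N)}\|\xi(x)\|^2]\le Ck$. So on at least half of this event, the projection shrinks $\xi(x)$ by at most a constant factor. Thus $\mathbb E_*[\mathbf 1_{\mathcal E}\Gamma_1\chi_1^+]\ge c$, with $c$ independent of $J$. For large $J$, (8) is therefore bounded below as claimed. ∎

### C.4 Proof of Lemma 4.1

**A good event.** Put
$$m_+=\lceil N/\log^2n\rceil+\sum_{b=0,1}\big|\{x:R^b(x,w)^2>1/(4N)\}\big| .$$
As in (6), $\mathbb E\sum_Nm_+/N\le C_0$ for a constant $C_0$ independent of $J$. Set $\theta=c_0/(3C_0)$. For a given sample and pair of partitions, define
$$\Phi=\mathbb E_{\rm guesses}\sum_N\frac1N\Big(\operatorname{Sig}(g^0,g^1;V)-\theta m_+-J^{1/4}\operatorname{An}(g^0)\Big).$$
By Lemmas C.4 and C.5, $\mathbb E\Phi\ge c_0/2$ for large $J$. Since $\Phi\le n^{O(1)}$, the event
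$$\Phi\ge c_0/4,\qquad \|\overline W^0\|,\|\overline W^1\|\le\log^2n\tag{9}$$
has probability at least $n^{-O(1)}$. Hence at least an $n^{-O(1)}$ fraction of the pairs of partitions are *favorable*, meaning that (9) has conditional probability at least $n^{-O(1)}$ given them.

Apply Lemma A.2 to the pairs inside $U$, with $t=|U|\log^2n$. Take a union bound over all $U$ and all favorable partitions. With high probability, in every case the actual sample on $U$ is within $\lesssim\sqrt d\,|U|$ changes of a sample that satisfies (9).

**Comparison with the algorithm.** Fix $U$ as in the lemma and a favorable pair of partitions. Let hats denote the quantities computed by Algorithm 2. Let unhatted symbols denote the ideal quantities of the nearby sample. The changed pairs, the first bound in (4), and $\|P[U]\|_F^2\le d|U|n^{-\delta}$ give
$$\|B-\overline W\|_F^2\lesssim n^{-\delta/2}|U| .$$
Both matrices have norm at most $\log^2n$. By telescoping, the same bound holds for $\hat F-F$, $\hat R-R$ and $\hat S-S$. It also holds for $\hat\sigma-\sigma$, because $\sigma(x,s)$ is the Euclidean norm of the vector $(R(x,w)S(s,w))_w$.

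We now compare the factors in the definition of $g$ one at a time, using the following facts.

- The function $\lambda_N$ is $\sqrt N$-Lipschitz.
- The function $\lambda_{N_a}$ is $\sqrt{N_a}$-Lipschitz. Also $\nu_w(s_a)N_a\le2C_1$, and all supports have size $\lesssim N$.
- The clipped ratio is $(1+\beta)n^\epsilon\sqrt N$-Lipschitz in $(F,\sigma)$.
- The projection is $1$-Lipschitz, and the rounding is negligible.

Since $w$ and each $s_a$ have law $\mu\le C/|U|$, these facts give
$$\mathbb E_{\rm guesses}\sum_N\frac1N\sum_x\|\hat g^b(x)-g^b(x)\|^2\lesssim n^{2\epsilon-\delta/2}.$$
Passing from $g$ to $\hat g$ changes Sig and An by at most $2\sum_{b,x}\|\hat g^b(x)-g^b(x)\|$. The supports have size $\lesssim N$, so by Cauchy–Schwarz this changes $\Phi$ by $o(1)$.

Finally, let $m=\lceil N/\log^2n\rceil+|\hat L^0|+|\hat L^1|$, where $\hat L^b$ is the support of $\hat g^b$. Then
$$m\le m_++4N\sum_{b,x}\big(\hat R^b(x,w)-R^b(x,w)\big)^2 .$$
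So replacing $m_+$ by $m$ lowers $\Phi$ by at most $o(1)$.

It follows that some guess enumerated by the algorithm satisfies
$$\operatorname{Sig}(\hat g^0,\hat g^1;V)\ge\theta m+J^{1/4}\operatorname{An}(\hat g^0).$$
The left side is at most $m$. Hence $\operatorname{An}(\hat g^0)\le J^{-1/4}m\le\tau^2m$ once $J\ge\tau^{-8}$. Also $|V|\le n^{3\epsilon}N\le n^{5\epsilon}m$. Thus $(\hat g^0,\hat g^1)$ is a $(\theta,\tau)$-hint. ∎

## References

[1] B. Barak, C.-N. Chou, Z. Lei, T. Schramm, Y. Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. *NeurIPS*, 2019.

[2] J. Ding, Z. Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. arXiv:2306.00266.

[3] J. Ding, Y. Fei, Y. Wang. Efficiently matching random inhomogeneous graphs via degree profiles. arXiv:2310.10441.

[4] C. Mao, Y. Wu, J. Xu, S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. *STOC*, 2023.

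[5] J. Ding, H. Du, Z. Li. Low-degree hardness of detection for correlated Erdős–Rényi graphs. arXiv:2311.15931.

[6] M. Z. Rácz, A. Sridhar. Matching correlated inhomogeneous random graphs using the $k$-core estimator. *ISIT*, 2023.

[7] L. Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948.

[8] S. Chai, M. Z. Rácz. Efficient graph matching for correlated stochastic block models. *NeurIPS*, 2024.

[9] D. Huang, A. Jiao, S. Li, Z. Li. Graph matching in random geometric graphs I: Efficient algorithms. arXiv:2610.16675.

[10] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[11] J. Fox, B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 2011.

[12] E. Mossel, J. Xu. Seeded graph matching via large neighborhood statistics. arXiv:1807.10262.

[13] A. Naor, O. Regev, T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. *STOC*, 2013.

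[14] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

[15] P. Raghavendra, M. Yau. List decodable learning via sum of squares. *SODA*, 2020.

[16] D. Cullina, N. Kiyavash, P. Mittal, H. V. Poor. Partial recovery of Erdős–Rényi graph alignment via $k$-core alignment. *Proc. ACM Meas. Anal. Comput. Syst.*, 2019.

[17] L. Yartseva, M. Grossglauser. On the performance of percolation graph matching. *COSN*, 2013.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[19] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

[20] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[21] G. W. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.
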